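# Changing the output channel in low-rank matrix estimation: Limits of universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lesieur, Krzakala and Zdeborová found that the MMSE of low-rank matrix estimation sees the output channel only through its Fisher information. We show that this universality cannot be strengthened to an equivalence of the data. Take any bounded non-degenerate prior, any fixed signal strength, and two regular channels with equal Fisher information but differently distributed scores. No procedure turns the output of one into that of the other while keeping the signal: the Le Cam deficiency tends to one. For smooth channels, conversion up to contiguity is possible for all bounded priors exactly when the scores are in convex order. Converting a block model of density 1/2 to Gaussian noise, uniformly over bounded signals, costs a sharp factor $2\ln n$ in Fisher information. In the $UV^\top$ model with only $V$ kept, a random rotation lowers this cost to any constant above $\pi/2$, again up to contiguity. No smaller constant works for all priors and aspect ratios. Conjectured hardness of the dense block model therefore passes to Gaussian mixture clustering, up to $1/\pi$ of its spectral threshold.

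## I. Introduction

Two models of a low-rank matrix are studied in [1]. The first is

$$w_{ij}=x_i^\top Kx_j/\sqrt n,\qquad 1\le i<j\le n, \tag{1}$$

where $K$ is symmetric and the rows $x_i\in\mathbb R^r$ of $X$ are independent with law $P_{\rm prior}$. We leave the diagonal unobserved. The second is

$$w_{ij}=u_i^\top v_j/\sqrt n,\qquad i\le n,\quad j\le m,\quad m/n\to\alpha\in(0,\infty), \tag{2}$$

with the rows of $U$ and $V$ drawn independently from two priors. Unless stated otherwise, priors have bounded support, and neither they nor $r$ and $K$ depend on $n$. Each entry passes independently through a channel $P$, giving $y_{ij}\sim P_{w_{ij}}$.

The main finding of [1] is that the limiting MMSE is that of a Gaussian channel with the same Fisher information. One might hope to explain this by transforming the data of one channel into the data of the other. Every guarantee for every estimator would then transfer. An efficient transformation would also transfer the hard phase conjectured in [1]. We ask when such transformations exist.

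Write $\ell_w=dP_w/dP_0$, and let $\mathbb E_0$ and $\|\cdot\|_p$ refer to $P_0$. A channel is **regular** if $P_w\ll P_0$ near $w=0$ and

$$\|\ell_w-1-wS\|_2=o(w)$$

for some nonzero $S\in L^2(P_0)$. This $S=S_P$ is the score. It is centred, and $F=\mathbb E_0S^2$ is the Fisher information, written $1/\Delta$ in [1]. The law of the score always means its law under $P_0$. A regular channel is **smooth** if also

$$S\in L^4,\qquad \|\ell_w-1-wS\|_4=O(w^2),\qquad \|1/\ell_w\|_2=O(1).$$

A **conversion** is any randomized map $Y\mapsto Y'$. It may use the whole matrix, all the hyper-parameters and unlimited time, but not $X$. Let $\mathbb Q_n$ be the joint law of signal and data under a target channel $Q$.

- $P$ **simulates** $Q$ if some conversions make the law of $(X,Y')$ contiguous to $\mathbb Q_n$. That is, every sequence of events whose $\mathbb Q_n$-probability tends to one also has probability tending to one for $(X,Y')$.
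- $Q$ is **out of reach** of $P$ if there are sets $A_n$ and $c>0$ such that, for large $n$ and every conversion,
$$\mathbb Q_n(A_n)\ge1-e^{-cn},\qquad \mathbb P\big((X,Y')\in A_n\big)\le e^{-cn}.$$

In the second case every conversion has total variation error at least $1-2e^{-cn}$, so the Le Cam deficiency tends to its largest possible value.

### A. Examples

- The Gaussian channel $\mathcal N(bw,1)$ is smooth. Its score is Gaussian and $F=b^2$.
- The block model channel has $P_w(1)=1-P_w(0)=p+\mu w$, with $0<p<1$ and $\mu>0$. It is smooth. Its score takes the values $\mu/p$ and $-\mu/(1-p)$, and $F=\mu^2/(p(1-p))$.
- Additive Laplace noise is regular. Its score is a multiple of a fair sign, as for the block model with $p=1/2$.

### B. Contribution and closely related work

Universality of the mutual information is now a theorem in many settings [2]–[5]. The Fisher information also governs spectral [6] and low coordinate degree [7] thresholds. A second functional of the noise enters the limiting error of weak detection [8], which is an effect of constant order in the log-likelihood. The obstruction found here is of order $n$.

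Conversions between channels are a basic tool of average-case complexity [9]–[13]. The standard Bernoulli-to-Gaussian step [9], [10] loses a logarithmic factor, and this loss persists in recent work [13]. It is too large for the phase diagrams of [1], whose transitions are a constant factor apart.

Our contributions are:

1. a lower bound at every fixed signal strength (Theorem 1);
2. the exact ordering of smooth channels when all bounded priors are allowed (Theorem 2);
3. a conversion to Gaussian noise in model (2) that keeps only $V$, has no logarithmic loss, and has the best uniform constant (Theorem 3);
4. the sharp logarithmic loss when the whole signal is kept and may be any bounded vector (Theorem 4).

To our knowledge these results are new. The lower bounds apply to all conversions, not only to element-wise ones.

Several ideas come from elsewhere. Comparing single observations locally through their scores is classical [14], and the direct half of Theorem 2 is a short application of Strassen's theorem [15]. The new half is that low-rank structure offers no general way around this order. Non-equivalence theorems for density estimation appear in [16]. Haar rotations were used in [11] on a matrix already made Gaussian by rejection kernels; here the rotation itself removes the non-Gaussian part. Lemma 3 uses the Gaussian decomposition of [17]. The Frobenius distance between interaction matrices was used to tell high-temperature Ising models apart in [18].

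## II. Conversions between channels

### A. Equal Fisher information is not enough

Let $\Sigma$ be the covariance of the prior. Call model (1) **non-degenerate** if ${\rm Tr}(K\Sigma K\Sigma)>0$. This excludes only the case where $w_{ij}$ is a function of $x_i$ plus a function of $x_j$.

**Theorem 1.** *Fix a non-degenerate model (1) with bounded prior. Let $P,Q$ be regular channels with the same Fisher information whose scores have different laws. Then $Q$ is out of reach of $P$. Moreover, there is $\varepsilon>0$, depending on the model and the channels, such that $Q$ is out of reach of the stronger channel $w\mapsto P_{\gamma w}$ for all $\gamma\in[1,1+\varepsilon]$.*

The signal strength is arbitrary, so the theorem covers the undetectable, hard and easy phases alike.

The proof, in Appendix A, uses universality itself. The two channels carry the same information to leading order, so a faithful conversion must nearly preserve the posterior. The posterior, however, determines the score matrix up to a small mean-square error. It therefore determines the histogram of the scores.

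### B. Conversions for all priors

Write $S'\le_{\rm cx}S$ if $\mathbb Ef(S')\le\mathbb Ef(S)$ for every convex $f$. Comparing Fisher informations tests only $f(s)=s^2$.

**Theorem 2.** *Consider model (1).*

*(a) If $P,Q$ are smooth and $S_Q\le_{\rm cx}S_P$, then one element-wise conversion makes $P$ simulate $Q$ for every bounded prior and every $K$.*

*(b) If $P,Q$ are regular and $S_Q\not\le_{\rm cx}S_P$, then $Q$ is out of reach of $P$ for the uniform prior on $\{\pm1\}$ and every sufficiently small constant $K=\kappa>0$.*

Thus two smooth channels simulate each other for all bounded priors if and only if their scores have the same law. The proof is in Appendix B.

### C. Conversion for $UV^\top$ decompositions

A bounded score never dominates a Gaussian one in convex order. In model (2) this obstacle disappears if only $V$ has to be kept.

Let $\Phi$ be the standard normal distribution function, and let $\psi$ be the nondecreasing function for which $\psi(g)$ has the law of $S$ when $g\sim\mathcal N(0,1)$. Put

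$$a=\mathbb E[g\,\psi(g)]. \tag{3}$$

This is the largest value of $\mathbb E[gS]$ over all couplings. We have $0<a^2\le F$, with equality only for a Gaussian score.

**Algorithm 1** (parameter $0<b<a$; put $\lambda=b/a$).

1. For each entry, draw $\zeta_{ij}$ uniformly between $P_0(S<S(y_{ij}))$ and $P_0(S\le S(y_{ij}))$. Set $g_{ij}=\Phi^{-1}(\zeta_{ij})$.
2. Set $\tilde y_{ij}=\lambda g_{ij}+\sqrt{1-\lambda^2}\,g'_{ij}$, with fresh standard Gaussians $g'_{ij}$.
3. Draw $O$ uniformly from $SO(n)$. Return $Y'=O\tilde Y$ and discard $O$.

The target is the joint law of

$$\big(V,\ b\,U'V^\top/\sqrt n+G\big), \tag{4}$$

where $U'$ has independent $\mathcal N(0,\mathbb E\,uu^\top)$ rows, $G$ has independent standard Gaussian entries, and $U',V,G$ are independent. In the definitions of Section I, $V$ now plays the role of $X$.

**Theorem 3.** *Let $P$ be smooth.*

*(a) Suppose that $\mathbb Eu=0$ or that the law of $S$ is symmetric. For all bounded priors, all $\alpha$ and all $0<b<a$, the pair $(V,Y')$ produced by Algorithm 1 is contiguous to (4).*

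*(b) Let $b>a$. For every sufficiently large integer $\alpha$, with $m=\alpha n$ and uniform signs $u_i=\pm\alpha^{-1/2}$, $v_j=\pm1$, the target (4) is out of reach of $P$.*

Thus $a^2$ is the supremum of the Fisher informations that can be delivered in Gaussian form for all aspect ratios and all bounded priors with $\mathbb Eu=0$. Algorithm 1 never estimates the signal, and it works below the spectral threshold. The proof is in Appendix C.

## III. Conversion rates and examples for clustering

### A. Between Gaussian noise and the block model

For a centred variable $S$, let $L_S(t)$ be the integral of its quantile function over $[1-t,1]$. This function is concave, and convex order is equivalent to pointwise order of these functions.

For the block model, $L_S$ is piecewise linear with a single peak, of height $\sqrt{Fp(1-p)}$, at $t=p$. For the Gaussian channel, $L_S(p)=\sqrt F\,\Phi'(\Phi^{-1}(p))$. By Theorem 2, Gaussian noise simulates the block model for all bounded priors exactly when

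$$\frac{F_{\rm block}}{F_{\rm Gauss}}\le\frac{\Phi'(\Phi^{-1}(p))^2}{p(1-p)}. \tag{5}$$

At $p=1/2$ the right side is $2/\pi$, the familiar efficiency of keeping only signs. For the block model, $a^2/F$ also equals the right side of (5). Theorem 3 therefore has the same rate in the opposite direction.

If the whole signal must be kept, that direction is more expensive.

**Theorem 4.** *Take $r=K=1$ in (1). Let $P_w(y)=(1+wy)/2$ on $y=\pm1$, so that $F=1$. Let $Q_w=\mathcal N(bw,1)$ with $b^2=1/(c\ln n)$ for a constant $c>0$. Let $\delta_n$ be the infimum over conversions of the worst total variation error over $x\in[-1,1]^n$. Then $\delta_n\to0$ if $c\ge2$, and $\delta_n\to1$ if $c<2$.*

The proof is in Appendix D. Its lower bound uses signals of amplitude $1/\ln n$, so it is a worst-case statement and does not concern a fixed prior.

### B. Transfer of the hard phase

Consider the block model of [1] with $N$ nodes, $r$ equally likely groups, $p_{\rm out}=1/2$ and $p_{\rm in}=1/2+\mu/\sqrt N$. Then $\Delta=1/(4\mu^2)$, and message passing is predicted in [1] to fail for $\Delta>\Delta_c=1/r^2$.

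Compare this with clustering $n$ points in $\mathbb R^n$,

$$z_j=\sqrt{\rho/n}\;c_{k_j}+g_j, \tag{6}$$

where the labels $k_j$ are uniform on $\{1,\dots,r\}$ and the $c_k,g_j$ are independent standard Gaussian vectors. The spectral threshold is $\rho=r$. In the centred, exactly balanced version of (6), exhaustive search already achieves reconstruction at $\rho=(2+o(1))\sqrt{r\ln r}$ as $r\to\infty$ [19].

Say that an algorithm *clusters* if, for some $\varepsilon>0$ and with probability tending to one, it finds a fraction $1/r+\varepsilon$ of the labels up to a permutation. Running times allow real arithmetic and Gaussian sampling.

**Corollary.** *Fix $r\ge2$ and $0<\rho<r/\pi$. If a polynomial-time algorithm clusters (6), then a polynomial-time algorithm clusters this block model for some $\Delta>\Delta_c$.*

*Proof.* Choose $\Delta>1/r^2$ with $\rho<1/(\pi r\Delta)$. Split $N=2n$ nodes into two halves. The edges between them form model (2) with indicator rows, a symmetric score and $F=1/(2\Delta)$. Hence $a^2=1/(\pi\Delta)$ and $\mathbb Euu^\top=I/r$. With $b^2=r\rho<a^2$, the columns of the matrix in (4) have law (6).

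Step 1 of Algorithm 1 amounts here to multiplying each $\pm1$ edge variable by the modulus of a Gaussian. By Theorem 3(a), the assumed algorithm clusters one half of the nodes. Label the other half at random. ∎

## IV. Conclusions and perspectives

The Fisher information determines the limiting MMSE, but equivalence of the data depends on the whole law of the score. In particular, universality of the hard phase across different score laws cannot be proved by a lossless reduction that keeps the signal. Our results do not show that computational thresholds depend on the channel, and Theorem 3 shows that giving up part of the signal helps.

Two questions remain open. One is the best conversion rate for a given prior at a given signal strength. The other is whether an efficient conversion with constant loss can map the block model to the symmetric Gaussian model (1) inside the hard phase.

## Appendix A: Proof of Theorem 1

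We write "w.o.p." for probability at least $1-e^{-cn}$, for some $c>0$ and all large $n$. Arrays indexed by $i<j$ are viewed as strictly triangular matrices, $\|\cdot\|$ is the operator norm, and ${\rm av}$ is the average over entries. Let $\nu$ be the law of the whole signal and $R=\sup|x^\top Kx'|$.

An **$\eta$-proxy of variance $F$** is a bounded function $s$ with $\mathbb E_0s=0$, $\mathbb E_0s^2=F$ and $\|S-s\|_2\le\eta\le1$. When $F=\mathbb E_0S^2$, truncating, centring and rescaling $S$ gives one for every $\eta>0$. We also write $s$ for the array $s(y_{ij})$. For any real array $s$, define

$$H_s(x)=\sum\Big(s_{ij}w_{ij}(x)-\frac F2w_{ij}(x)^2\Big),\quad Z(s)=\int e^{H_s}d\nu,\quad \iota_s=H_s-\ln Z(s).$$

**Lemma 1.** *In either model, let $s$ be an $\eta$-proxy of variance $F$ for a regular channel, and let $\Omega=\sup_x\sum w_{ij}(x)^2$. Uniformly over conversions and over events $E$ concerning the signal, $Y$ and $Y'$,*

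$$\mathbb P(E)^2\le e^{\eta^2\Omega+o(n)}\;\mathbb E_0\int e^{H_s(x)}\mathbf 1_E\,d\nu(x).$$

*Here $\mathbb E_0$ draws the entries of $Y$ from $P_0$ and then applies the conversion. Also $\mathbb E_0Z(s)=e^{O(\sqrt n)}$.*

*Proof.* Put $\tilde\ell_w=e^{ws}/\mathbb E_0e^{ws}$. Since $s$ is bounded, $\tilde\ell_w=1+ws+O(w^2)$ uniformly. Hence $\chi^2(P_w\,\|\,\tilde\ell_wP_0)\le(\eta^2+o(1))w^2$. Multiply $1+\chi^2$ over the entries and apply Cauchy–Schwarz.

Finally, $\ln\mathbb E_0e^{ws}=Fw^2/2+O(|w|^3)$, so $\prod\tilde\ell_{w_{ij}}=e^{H_s+O(\sqrt n)}$. Both claims follow. ∎

**Lemma 2.** *In model (1) with a regular channel, let $s$ be bounded with $\mathbb E_0s=0$, let $f$ be continuous, and let $\eta>0$. Then w.o.p.*

$$\|s\|\le C_0\sqrt n,\qquad |{\rm av}f(s_{ij})-\mathbb E_0f(s)|\le\eta. \tag{7}$$

*If $s$ is an $\eta$-proxy of variance $F$, then also w.o.p.*

$$|\iota_s(X)-I_n|\le C_0\eta n. \tag{8}$$

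*The number $I_n$ depends only on $n$, the prior, $K$ and $F$. The constant $C_0$ depends only on upper bounds for $R$, $\|s\|_2$ and $\|S\|_2$.*

*Proof.* Given $X$, the $s_{ij}$ are independent and bounded. Their means are $w_{ij}(\mathbb E_0[sS]+o(1))$, and their second moments are $\mathbb E_0s^2+O(n^{-1/2})$. The array of means has Frobenius norm at most $C\sqrt n$.

An $n\times n$ matrix with independent centred entries, bounded by $B$ and of variance at most $v$, has norm above $C\sqrt{vn}+t$ with probability at most $2ne^{-t^2/(CB^2)}$, where $C$ is universal [20, Cor. 3.12, after symmetrization and dilation]. Taking $t=\sqrt n$ gives the first bound in (7). Hoeffding's inequality gives the second.

For (8) we use Lindeberg's method, as in [3]. For $k=1,2,3$, the $k$-th derivative of $\iota_s(X)$ in one entry of $s$ is at most $C(R/\sqrt n)^k$. McDiarmid's inequality shows that $\iota_s(X)$ is w.o.p. within $\eta n$ of its mean given $X$.

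Now replace the entries one at a time by independent $\mathcal N(Fw_{ij},F)$ variables. First moments differ by at most $(\eta\sqrt F+o(1))R/\sqrt n$. Second moments differ by $O(n^{-1/2})$, and third absolute moments are bounded. By Taylor's formula the conditional mean changes by at most $C\eta n+o(n)$.

The resulting Gaussian conditional mean changes by $O(1)$ when one row of $X$ changes. It is therefore w.o.p. within $\eta n$ of its expectation, which we call $I_n$. ∎

The next lemma is deterministic and needs no high-temperature assumption.

**Lemma 3.** *Fix a non-degenerate model (1) and constants $F,C_0,\delta>0$. There is $c_0>0$ such that any arrays with $\|s\|,\|t\|\le C_0\sqrt n$ and $\|s-t\|_F^2\ge\delta n^2$ satisfy*

$$\int e^{(\iota_s+\iota_t)/2}\,d\nu\le e^{-c_0n}.$$

*Proof.* Put $s_\tau=(1-\tau)s+\tau t$ and $\phi(\tau)=\ln Z(s_\tau)$. The logarithm of the integral is

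$$\phi(1/2)-\tfrac12\big(\phi(0)+\phi(1)\big)\le-\tfrac18\min_{[0,1]}\phi''.$$

Moreover, $\phi''(\tau)$ is the variance of $D(x)=\sum(t-s)_{ij}w_{ij}(x)$ under the probability measure $e^{\iota_{s_\tau}}\nu$. We show that this variance is at least a constant times $n$.

Let $\xi_i=(x_i,x_i\otimes x_i)$, and stack these bounded vectors into $\xi$. Since $nw_{ij}^2=(x_i\otimes x_i)^\top(K\otimes K)(x_j\otimes x_j)$, we can write $H_{s_\tau}=\frac12\xi^\top J\xi$ with $J$ symmetric and $\|J\|\le C_1$. Put $A=J+(C_1+1)I$, and let

$$h=A\xi+A^{1/2}g$$

with $g$ an independent standard Gaussian vector. By Bayes' formula, the $x_i$ are independent given $h$, with laws proportional to

$$\exp\big(h_i\cdot\xi_i-(C_1+1)|\xi_i|^2/2\big)\,P_{\rm prior}(dx_i).$$

Let $\bar x_i$ and $\Sigma_i$ be their means and covariances. The variables $(x_i-\bar x_i)^\top K(x_j-\bar x_j)$ are orthogonal to each other and to all affine functions. Hence

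$${\rm Var}(D\mid h)\ge\frac1n\sum_{i<j}(t-s)_{ij}^2\,{\rm Tr}(K\Sigma_iK\Sigma_j).$$

We have $\mathbb E|h|^2\le C_2n$. So with probability at least $1/2$, at most $2C_2n/L^2$ indices have $|h_i|>L$. Every row and column of $t-s$ has squared norm at most $4C_0^2n$. For a large constant $L$, deleting these indices therefore leaves $\sum(t-s)_{ij}^2\ge\delta n^2/2$.

At each remaining index, the conditional law is at least $\beta P_{\rm prior}$ for a constant $\beta=\beta(L)>0$. This gives $\Sigma_i\succeq\beta\Sigma$. The trace above is nonnegative and monotone in each covariance, so

$$\phi''(\tau)\ge\mathbb E\,{\rm Var}(D\mid h)\ge\tfrac14\beta^2\delta\,{\rm Tr}(K\Sigma K\Sigma)\,n.\qquad∎$$

*Proof of Theorem 1.* Choose a 1-Lipschitz $f$ with $\mathbb Ef(S_Q)-\mathbb Ef(S_P)=2d>0$. Let $\eta\le\min(1,d/4)$. Take $\eta/2$-proxies $s$ for $P$ and $t$ for $Q$, both of variance $F$. If $0\le(\gamma-1)\sqrt F\le\eta/2$, then $s$ is an $\eta$-proxy for the source channel $P_{\gamma w}$.

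Let $A_n$ be the set of pairs $(x,y')$ for which $t(y')$ satisfies (7) and (8). It has $\mathbb Q_n$-probability at least $1-e^{-cn}$. Let $E$ be the event that $(X,Y')\in A_n$ and that $s(Y)$ satisfies (7) and (8). By Lemma 2 it suffices to bound $\mathbb P(E)$.

Condition (7) for both arrays gives ${\rm av}|t_{ij}-s_{ij}|\ge2d-4\eta\ge d$. So Lemma 3 applies with $\delta=d^2/4$, and its constant $c_0$ does not depend on $\eta$. Condition (8) gives $\iota_s(X)\le\iota_t(X)+2C_0\eta n$. Thus

$$e^{H_s}\mathbf 1_E\le Z(s)\,e^{C_0\eta n}\,e^{(\iota_s+\iota_t)/2}\,\mathbf 1_{\{s,t\text{ satisfy }(7)\}}.$$

Lemmas 1 and 3 yield

$$\mathbb P(E)^2\le\exp\big((\eta^2R^2+C_0\eta-c_0)n+o(n)\big).$$

Choose $\eta$ small, and take $\varepsilon=\eta/(2\sqrt F)$. ∎

## Appendix B: Proof of Theorem 2

**Part (a).** By Strassen's theorem [15], convex order gives a coupling of the scores with $\mathbb E[S_P\mid S_Q]=S_Q$. Given the two scores, draw $y$ and $y'$ independently from the corresponding conditional laws under $P_0$ and $Q_0$. Then $\mathbb E[S_P(y)\mid y']=S_Q(y')$.

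Convert each entry using the conditional law of $y'$ given $y$. Under $P_w$, the output has $Q_0$-density

$$\mathbb E[\ell^P_w(y)\mid y']=1+wS_Q+O_{L^4}(w^2).$$

By Cauchy–Schwarz, its $\chi^2$-divergence from $Q_w$ is at most $O(w^4)\|1/\ell^Q_w\|_2=O(n^{-2})$. The divergence for the whole matrix is therefore bounded uniformly in $X$. This implies contiguity.

**Part (b)** needs one estimate.

**Lemma 4.** *Let $L$ be strictly upper triangular with $\|L\|\le\epsilon$, where $0<\epsilon\le1/4$. For uniform $x\in\{\pm1\}^n$ and a universal constant $C$,*

$$\ln\mathbb Ee^{x^\top Lx}\le(1+C\epsilon)\|L\|_F^2/2.$$

*Proof.* Put $p=1+\epsilon$, $p'=p/\epsilon$ and $T=|L^\top x|^2$. Averaging over $x_n,x_{n-1},\dots$ in turn and using $\cosh z\le e^{z^2/2}$ gives $\mathbb Ee^{px^\top Lx-p^2T/2}\le1$. By Hölder's inequality,

$$\mathbb Ee^{x^\top Lx}\le\big(\mathbb Ee^{pp'T/2}\big)^{1/p'}.$$

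Linearize $T$ with a standard Gaussian vector $g$ and use the same bound on $\cosh$:

$$\mathbb Ee^{pp'T/2}\le\mathbb Ee^{pp'|Lg|^2/2}\le\exp\frac{pp'\|L\|_F^2}{2(1-p^2\epsilon)}.\qquad∎$$

Both scores are centred. Failure of convex order therefore gives $\tau\in\mathbb R$ and $d\in(0,1]$ with

$$\mathbb E(S_Q-\tau)_+\ge\mathbb E(S_P-\tau)_++3d.$$

Put $q=Q_0(S_Q>\tau)$ and $t=\mathbf 1\{S_Q>\tau\}-q$. Let $M=\mathbb E_0[tS_Q]=\mathbb E(S_Q-\tau)_++\tau q$. Take $\kappa\le1$ and $\eta\le d/3$. Here $\sum w_{ij}^2=\Omega=\kappa^2(n-1)/2$.

Define $A_n$ by

$$\|t\|\le C_0\sqrt n,\qquad|\tau\,{\rm av}\,t_{ij}|\le\eta,\qquad\sum t_{ij}w_{ij}(x)\ge(M-d)\Omega.$$

Under $Q$, the last sum has conditional mean $(M+o(1))\Omega$. So $A_n$ holds w.o.p., by Lemma 2 and Hoeffding's inequality.

Let $s$ be an $\eta$-proxy for $P$ of variance $F=\mathbb E_0S_P^2$, and let $f(z)=(z-\tau)_+-qz$. Under $P$, w.o.p.,

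$$\|s\|\le C_0\sqrt n,\qquad{\rm av}\,s_{ij}^2\le F+\eta,\qquad{\rm av}f(s_{ij})\le\mathbb E(S_P-\tau)_++2\eta.$$

Let $E$ be the event that these bounds hold and $(X,Y')\in A_n$. Since $t+q\in\{0,1\}$, we have $ts\le f(s)+\tau q+\tau t$ entrywise. On $E$ this gives ${\rm av}(t_{ij}s_{ij})\le M-2d$.

Set $L=\kappa(s+dt)/\sqrt n$. On $E$,

$$\|L\|\le2C_0\kappa,\qquad\|L\|_F^2\le\Omega\big(F+\eta+2d(M-2d)+d^2\big),$$

$$H_s(x)\le x^\top Lx-F\Omega/2-d(M-d)\Omega.$$

For small $\kappa$, Lemmas 1 and 4 give

$$\ln\mathbb P(E)^2\le\Omega\big(\eta^2+\eta/2-d^2/2+C\kappa\big)+o(n),$$

with $C$ independent of $\eta$ and $\kappa$. The bracket is negative when both are small. ∎

## Appendix C: Proof of Theorem 3

### Part (a)

Densities and $L^2$ norms in this part refer to standard Gaussian measure. We write $\mathcal L$ for the Euclidean Laplacian.

**One entry.** Under $P_0$, Step 1 of Algorithm 1 gives a standard Gaussian $g$ with $S(y)=\psi(g)$. Under $P_w$, the density of $g$ is therefore $1+w\psi+O_{L^4}(w^2)$. Consequently

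$$\mathbb Eg=aw+O(w^2),\qquad\mathbb Eg^2=1+w\beta_0+O(w^2),$$

where $\beta_0$ is the Gaussian average of $z^2\psi(z)$. If $S$ is symmetric, then $\psi$ is odd almost everywhere and $\beta_0=0$.

By Cauchy–Schwarz, the $\chi^2$-divergence of the law of $g$ from $\mathcal N(aw,1)$ is $O(w^2)$. So the density of $g-aw$ is $1+O_{L^2}(w)$.

Let $f_w>0$ be the density of $\tilde y-bw=\lambda(g-aw)+\sqrt{1-\lambda^2}g'$. Passing to $f_w$ multiplies the $k$-th Hermite coefficient by $\lambda^k$. Since $\lambda<1$,

$$\|f_w-1\|_2+\|f_w'\|_2+\|f_w''\|_2=O(|w|). \tag{9}$$

Gaussian integration by parts gives $\langle1,f_w'\rangle=\mathbb E(\tilde y-bw)$ and $\langle1,f''_w\rangle=\mathbb E(\tilde y-bw)^2-1$. Together with (9), this yields

$$\langle f_w,f_w'\rangle=O(w^2),\qquad\langle f_w,f_w''\rangle=\lambda^2\beta_0w+O(w^2). \tag{10}$$

**One column.** Condition on $U,V$ satisfying $|\beta_0\sum_iu_i|\le A\sqrt n$. Under either hypothesis of the theorem, this has probability at least $1-C/A^2$. Constants may now depend on $A$.

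Put $\Xi=\tilde Y-bW$. Its columns are independent, and column $j$ has density $D_j(z)=\prod_if_{w_{ij}}(z_i)$. Dropping $j$, we claim that

$$\mathbb E[\nabla D\,\nabla D^\top]\preceq\frac CnI,\qquad\mathbb E\|\nabla^2D\|_F^2\le C,\qquad\|\mathcal LD\|_2\le C. \tag{11}$$

Indeed, $\|D\|_2^2\le(1+C/n)^n\le C$. Under the probability density $D^2/\|D\|_2^2$, the coordinates are independent. Write $f_i=f_{w_{ij}}$. By (9) and (10):

- $f_i'/f_i$ has mean $O(1/n)$ and second moment $O(1/n)$;
- $f_i''/f_i$ has mean $\lambda^2\beta_0w_{ij}+O(1/n)$ and second moment $O(1/n)$.

For a unit vector $e$, the variable $e\cdot\nabla D/D=\sum e_if_i'/f_i$ thus has variance and squared mean $O(1/n)$. The variable $\mathcal LD/D=\sum f_i''/f_i$ has bounded mean and variance. The entries of $\nabla^2D/D$ have second moment $O(1/n)$ on the diagonal and $O(1/n^2)$ elsewhere. This proves (11).

**Rotations that fix the signal.** Let $\mathcal E$ be an $r$-dimensional subspace containing the columns of $U$. Let $\mathcal G\cong SO(d)$, with $d=n-r$, be the group of rotations that fix $\mathcal E$ pointwise. For $O_1$ uniform in $\mathcal G$, we have $O_1\tilde Y=bW+O_1\Xi$. Squaring the mixture density gives

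$$1+\chi^2(O_1\Xi\,\|\,G)=\mathbb E_T\prod_j\Gamma_j(T)\le\mathbb E_T\exp\sum_j\big(\Gamma_j(T)-1\big). \tag{12}$$

Here $T$ is uniform in $\mathcal G$, and $\Gamma_j(T)=\mathbb E[D_j(z)D_j(Tz)]\ge0$ with $z$ standard Gaussian. We bound the mean and the Lipschitz constant of each $\Gamma_j$.

*The mean.* Averaging over $\mathcal G$ is an orthogonal projection $\Pi$, so $\mathbb E_T\Gamma(T)-1=\|\Pi D-1\|_2^2$. Let $\bar D$ be the Gaussian average of $D$ over the coordinates in $\mathcal E$. The Gaussian Poincaré inequality and (11) give $\|D-\bar D\|_2^2\le Cr/n$.

The function $\Pi\bar D-1$ is centred and radial on $\mathcal E^\perp\cong\mathbb R^d$. Radial functions have an orthonormal basis of Laguerre polynomials $h_k$, of degree $2k$, which satisfy

$$\mathcal L_\perp h_k=\sqrt{2k(2k+d-2)}\;h_{k-1}.$$

Here $\mathcal L_\perp$ is the Laplacian on $\mathcal E^\perp$. It commutes with both averages, and both are contractions. Therefore

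$$2d\,\|\Pi\bar D-1\|_2^2\le\|\mathcal L_\perp D\|_2^2\le2\|\mathcal LD\|_2^2+2r\,\mathbb E\|\nabla^2D\|_F^2\le C.$$

We conclude that $\mathbb E_T\Gamma(T)-1\le C/n$.

*The Lipschitz constant.* Extend $\Gamma$ to the convex set $\|T\|\le1$ by $\Gamma(T)=\mathbb E[D(z)D(z')]$, where $z,z'$ are jointly Gaussian, each standard, with $\mathbb Ez'z^\top=T$. By Gaussian interpolation, the derivative in direction $B$ is $\mathbb E[\nabla D(z')^\top B\nabla D(z)]$. By Cauchy–Schwarz and (11), its absolute value is at most

$$(\mathbb E|\nabla D|^2)^{1/2}\,(\mathbb E|B\nabla D|^2)^{1/2}\le C\|B\|_F/\sqrt n.$$

To justify the differentiation, apply it to the Hermite truncations of $D$. These converge in $L^2$ together with their gradients, so the Lipschitz bound passes to the limit.

The exponent in (12) thus has mean $O(1)$ and Lipschitz constant $O(\sqrt n)$. On $SO(d)$, a function $f$ that is $L$-Lipschitz in Frobenius norm satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{CL^2/d}$. This follows from the logarithmic Sobolev inequality [21, Ch. 5]. Hence (12) is bounded.

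**Conclusion.** A uniform rotation can be written $O=O_2O_1$, with $O_2$ independent and uniform in $SO(n)$. By data processing, $O\tilde Y$ has bounded conditional $\chi^2$-divergence from $bO_2W+G$. Letting $A\to\infty$ after $n\to\infty$ shows that $(V,Y')$ is contiguous to $(V,\,bO_2UV^\top/\sqrt n+G)$.

It remains to replace $O_2U$ by $U'$. We may assume that $\Sigma_u=\mathbb Euu^\top$ is invertible, by restricting to its range. Couple the two matrices as $\Theta(U^\top U)^{1/2}$ and $\Theta(U'^\top U')^{1/2}$, with a common uniform orthonormal frame $\Theta$ independent of the Gram matrices.

Both Gram matrices equal $n\Sigma_u+O_{\mathbb P}(\sqrt n)$, so their square roots differ by $O_{\mathbb P}(1)$. Since $\|V\|=O(\sqrt n)$, the two mean matrices differ by $O_{\mathbb P}(1)$ in Frobenius norm. Standard Gaussian laws whose means are at distance $L$ have $\chi^2$-divergence $e^{L^2}-1$. Conditioning on the two means gives the remaining contiguity. ∎

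### Part (b)

Here $w_{ij}=\sigma_iv_j/\sqrt m$ with uniform signs $\sigma_i$, so $\Omega=n$. The target is $Y'=b\,gv^\top/\sqrt m+G$ with $g\sim\mathcal N(0,I_n)$.

Fix a small $\epsilon$ and an $\epsilon$-proxy $s$ of variance $F$. Let $\mathcal S$ be the set of vectors in $\mathbb R^m$ whose empirical law is within Wasserstein-2 distance $2\epsilon$ of the law of $S$. Define $A_n$ by

$$\|Y'\|\le(1+\epsilon)\sqrt m,\qquad\sup_{z\in\mathcal S}|Y'z|\le(a+3\epsilon)m,\qquad\frac{|Y'v|^2}m\ge(1+b^2-\epsilon)n.$$

For large $\alpha$, the target satisfies these conditions w.o.p. Its signal part has norm at most $2b\sqrt n$, and $\|G\|\le\sqrt m+2\sqrt n$; this gives the first. The third holds because $Y'v/\sqrt m\sim\mathcal N(0,(1+b^2)I_n)$.

For the second, let $g_m\sim\mathcal N(0,I_m)$. The Sudakov–Fernique inequality gives

$$\mathbb E\sup_{\mathcal S}|Gz|\le\mathbb E\sup_{\mathcal S}g_m\cdot z+\sqrt n\,\sup_{\mathcal S}|z|\le\big(a+2\epsilon+o(1)+C\alpha^{-1/2}\big)m.$$

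The last step uses the maximality of (3) and the Wasserstein convergence of the empirical law of $g_m$. Gaussian concentration then gives the second condition.

For large $\alpha$, the source satisfies w.o.p.

$$\|s\|\le(\sqrt F+\epsilon)\sqrt m,\qquad\text{every row of }s\text{ lies in }\mathcal S. \tag{13}$$

The statement about rows follows from Hoeffding's inequality at finitely many thresholds. For the norm, condition on the signal. Centring each entry and rescaling it to variance $F$ changes it by $O(m^{-1/2})$, and so changes the matrix by $O(\sqrt n)$ in norm. The resulting matrix has independent bounded entries, so its norm is at most $\sqrt{Fm}+C\sqrt n$ w.o.p. [22, Thm. 4.6.1]. These constants depend on $s$ but not on $\alpha$.

Let $E$ be the event that (13) holds and $(v,Y')\in A_n$. Fix $s,Y'$ satisfying (13) and the first two conditions of $A_n$, and put $B=sY'^\top/m$. Then $\|B\|\le C$ and $\|B\|_F^2\le(a+3\epsilon)^2n$.

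Let $\theta>0$ be small and $h\sim\mathcal N(0,I_n)$. Linearize the square below with $h$, and use $\cosh z\le e^{z^2/2}$, first for $v$ and then for $\sigma$:

$$\begin{aligned}
\mathbb E_{\sigma,v}\exp\Big(\frac{\sigma^\top sv}{\sqrt m}+\frac{\theta|Y'v|^2}{2m}\Big)
&\le\mathbb E_{\sigma,h}\exp\frac{|s^\top\sigma+\sqrt\theta\,Y'^\top h|^2}{2m}\\
&\le e^{(\sqrt F+\epsilon)^2n/2}\,\mathbb E_h\exp\frac\theta2\big((1+\epsilon)^2|h|^2+|Bh|^2\big)\\
&\le\exp\frac n2\big(F+\theta(1+a^2)+C\theta^2+C\epsilon\big).
\end{aligned}$$

The third condition of $A_n$ and Lemma 1 now give

$$\ln\mathbb P(E)^2\le\frac n2\big(-\theta(b^2-a^2)+C\theta^2+C\epsilon\big)+o(n),$$

where $C$ depends only on $F$. Choose $\theta$ small, then $\epsilon$ small, then $\alpha$ large. ∎

## Appendix D: Proof of Theorem 4

**The case $c\ge2$.** We use a clipped kernel in the spirit of [9], [10]. Let $k(z)$ be $bz$ clipped to $[-1,1]$. Given $y$, output a variable with density $1+yk(z)$ relative to standard Gaussian measure. Under $P_w$ the output has density $1+wk(z)\ge1/2$. The $\chi^2$-divergence of $Q_w$ from this law is at most

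$$2\,\|e^{bwz-b^2w^2/2}-1-wk\|_2^2\le Cb^4w^4+4b^2w^2\,\mathbb E(|g|-1/b)_+^2.$$

The last expectation is at most $Ce^{-1/(2b^2)}\le C/n$. Summing over the entries gives $O(b^2)\to0$, uniformly in $x$.

**The case $c<2$.** Take $x=\sigma/\ln n$ with $\sigma$ uniform in $\{\pm1\}^n$. Then $w_{ij}=\omega\sigma_i\sigma_j$, where $\omega=1/(\sqrt n\ln^2n)$. Write $\langle\cdot\rangle$ for the posterior mean given $Y$.

We first show that, with probability tending to one,

$$\max_{i<j}|\langle\sigma_i\sigma_j\rangle|\le(1+o(1))\,\omega. \tag{14}$$

Expanding the likelihood gives $\langle\sigma_i\sigma_j\rangle=N_{ij}/Z$, where

$$Z=\sum_{\partial H=\emptyset}\omega^{|H|}y^H,\qquad N_{ij}=\sum_{\partial H=\{i,j\}}\omega^{|H|}y^H.$$

Here $H$ runs over edge sets, $\partial H$ is the set of vertices of odd degree, and $y^H=\prod_{e\in H}y_e$.

Put $q=\ln n$ and $\theta=q\omega^2$, so that $n\theta\to0$. A graph with $\partial H=\emptyset$ is an edge-disjoint union of cycles. Hence

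$$\sum_{\partial H=\emptyset}\theta^{|H|}\le\exp\sum_{l\ge3}(n\theta)^l=1+O((n\theta)^3).$$

In particular $\mathbb E_0(Z-1)^2\to0$. So the law of $Y$ is within $o(1)$ in total variation of independent fair signs, and it suffices to prove (14) under that law.

A graph with $\partial H=\{i,j\}$ is a path from $i$ to $j$ together with a graph of even degrees. There are at most $n^{l-1}$ such paths of length $l$. Apart from the single edge $ij$, these graphs therefore have total weight $\sum\theta^{|H|}=O(n\theta^2)$. Bonami's inequality,

$$\Big\|\sum c_Hy^H\Big\|_q^2\le\sum(q-1)^{|H|}c_H^2,$$

gives $\|N_{ij}-\omega y_{ij}\|_q\le C\omega/\ln n$. Taking the maximum over pairs costs a factor $n^{2/q}=e^2$. Markov's inequality now proves (14).

The posterior is an Ising measure with no field and symmetric interaction matrix $J_{ij}={\rm artanh}(\omega)\,y_{ij}$. We have $\|J\|\le1/4$ with probability tending to one. By [23], an Ising measure whose interaction matrix has its spectrum in an interval of length $1/2$ satisfies

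$${\rm Var}f\le2\sum_i\mathbb E\,{\rm Var}(f\mid\sigma_{-i}).$$

Apply this first to linear forms, which are centred, and then to quadratic forms. For every array $B$ we obtain

$${\rm Var}\Big(\sum_{i<j}B_{ij}\sigma_i\sigma_j\Bigm|Y\Big)\le8\sum_{i<j}B_{ij}^2. \tag{15}$$

Choose $\epsilon>0$ with $\gamma=c(1+3\epsilon)^2/2<1$, and put $\tau=(1+3\epsilon)/b$. Let $B_{ij}={\rm sign}(y'_{ij})\mathbf 1\{|y'_{ij}|>\tau\}$ and $M=\sum B_{ij}^2$. Consider the event

$$M\omega^2\ge\ln n,\qquad\sum B_{ij}\sigma_i\sigma_j\ge(1+2\epsilon)\,\omega M. \tag{16}$$

Under $Q$, we have $M=n^{2-\gamma+o(1)}$ with probability tending to one. Given $\sigma$ and the support of $B$, the nonzero terms in (16) are independent signs. Their odds are at least $e^{2\tau b\omega}$, so their mean is at least $\tanh((1+3\epsilon)\omega)$. By Chebyshev's inequality, (16) has probability tending to one.

For any conversion, $\sigma$ is independent of $Y'$ given $Y$. Outside an event of probability $o(1)$ that depends only on $Y$, (14) and (15) show that the sum in (16) has conditional mean at most $(1+\epsilon)\omega M$ and variance at most $8M$. So (16) has probability at most $o(1)+8/(\epsilon^2\ln n)$, uniformly over conversions.

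The total variation error averaged over $\sigma$ therefore tends to one, and so does $\delta_n$. ∎
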